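# Identifiability of mixtures of insertion sort rank models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The insertion sort rank (ISR) model describes a ranking of $m$ objects as the output of a noisy insertion sort with a latent presentation order. A single ISR distribution is known to be identifiable. This property is extended here to mixtures of $k$ components. Every such mixture is identifiable once $m$ exceeds a constant multiple of $k\log^2(2k)$, without any separation or genericity assumption. For every $m$, generic identifiability holds for all choices of the reference ranks if and only if $2k\le m(m-1)/2+1$. When no two reference ranks are equal or opposite, it holds for all $k<m!/2$, which is optimal to within one component.

*Key words and phrases.* Rank data, insertion sort, finite mixture, identifiability, latent presentation order.

## 1 Introduction

Rankings collected in surveys or elections rarely come from a homogeneous population. They are often described by a mixture whose components are read as groups of judges. Such a reading is justified only if the distribution of the data determines the components.

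Biernacki and Jacques [2] introduced the ISR model, parametrized by a reference rank $\mu$ and a probability $\pi$ of comparing two objects correctly. They proved that it is identifiable for $\pi>\frac12$ [2, Proposition 7], and noted that mixtures would need an identifiability study of their own. ISR mixtures have since been used for clustering [7, 8], and other noisy sorting models have been proposed [6]. We know of no identifiability theorem for ISR mixtures.

More is known for the classical models. Mallows mixtures are identifiable for two components [1] and for a common known dispersion [4]. Liu and Moitra [9] treat $k$ components with arbitrary dispersions when $m\ge10k^2$, using a determinant of Zagier [13]. Mao and Wu [10] use groups of logarithmically many paired comparisons to separate permutations. Plackett–Luce mixtures are studied in [14]. The arguments of [9] rest on a factorization of Mallows probabilities over groups of consecutive positions. The sum over presentation orders destroys this factorization in the ISR model, and our main tool is a construction that restores it.

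Several other ingredients are borrowed. The passage through linear independence is classical [12]. Cancelling components with adjacent pairs and using Zagier's matrix follow [9], and the halving argument is in the spirit of [10]. The generic results adapt the tangent space method of Terracini and of Chiantini and Ciliberto [3].

Section 2 sets up the mixtures and lists their properties, and Section 3 discusses what remains open. Formal statements and proofs are in Appendices A to D.

## 2 Mixtures of ISR distributions

### 2.1 The model

Let $m\ge2$, and let $\mathscr P_m$ be the set of orderings of the objects $1,\dots,m$. The objects are presented in a uniformly random order. Each new object enters at the left of the current list and moves right until a comparison tells it to stop or the list ends. Comparisons are independent, and each agrees with $\mu\in\mathscr P_m$ with probability $\pi$. The final list $x$ has probability $\mathrm p(x;\mu,\pi)$. If $\bar\mu$ is the reverse of $\mu$, called its *opposite*, then $\mathrm p(x;\bar\mu,\pi)=\mathrm p(x;\mu,1-\pi)$ [2, Proposition 6].

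A *$k$-mixture* is
$$\sum_{i=1}^k w_i\,\mathrm p(\cdot;\mu_i,\pi_i),\qquad w_i>0,\quad\sum_iw_i=1,$$
with distinct pairs $(\mu_i,\pi_i)\in\mathscr P_m\times(\frac12,1]$. It is *identifiable* if, up to renumbering, no other mixture with at most $k$ components has the same distribution. A list $(\mu_1,\dots,\mu_k)$, with repetitions allowed, is *generically identifiable* if the mixture is identifiable for Lebesgue-almost all $(w_i,\pi_i)_{i\le k}$. The competing mixture may have any reference ranks and need not be generic.

### 2.2 Properties of ISR mixtures

Put $D=m(m-1)/2$.

- *Identifiability for all parameter values.* If $m\ge2\cdot10^5\,k\,(\log_22k)^2$, every $k$-mixture is identifiable. See Proposition 2 and Corollary 1 in C.
- *Exact generic threshold.* All lists of $k$ reference ranks are generically identifiable if and only if $2k\le D+1$. See Proposition 4 in C.
- *Common reference rank.* Under the same condition, two mixtures of at most $k$ components, all with the same reference rank, have the same distribution only if they coincide. If the condition fails, almost no such $k$-mixture is identifiable. See Proposition 4 in C.
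- *Distinct reference ranks.* If no two reference ranks are equal or opposite and $k<m!/2$, the list is generically identifiable. No list with $k>m!/2$ is. See Corollary 2 in C.

The last three properties apply to the small values of $m$ met in practice, as Table 1 shows.

Table 1: Number of components up to which generic identifiability is guaranteed

| $m$ | 3 | 4 | 5 | 7 |
|---|---|---|---|---|
| arbitrary reference ranks | 2 | 3 | 5 | 11 |
| no two equal or opposite | 2 | 11 | 59 | 2519 |

## 3 Discussion

The first property rests on the fact that linear combinations of observable probabilities can impose constraints on the latent presentation order. These combinations rearrange a few objects that are consecutive in the reference rank.

The property extends to the multivariate mixtures of [7], whose components are products of ISR distributions, when each coordinate satisfies the bound. Indeed, distinct tensor products of vectors taken from independent families are independent.

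The constant in this bound is large and has not been optimized. Its order of magnitude is not shown to be sharp: identifiability for *all* parameter values remains open for $k$ between about $m/\log^2m$ and $m^2/4$. The case $k=m!/2$ of the last property is also left open.

## A. Notations for the proofs

A *word* is a sequence of distinct objects, called its letters. Put $r=1-\pi$. Let $q(a,b)$ be $\pi$ if $a$ precedes $b$ in $\mu$, and $r$ otherwise.

A *schedule* $t$ of a word $x$ numbers its positions in order of presentation. Positions $i<j$ are joined by

- a *passing edge* if $t_i<t_j$;
- a *stopping edge* if $j$ is the first position to the right of $i$ with $t_j<t_i$.

These are exactly the comparisons made when the sort returns $x$. Adjacent positions are always joined. The edges inside a set of consecutive positions depend only on the relative times in that set.

Let $W(x,t)$ be the product of $q(x_i,x_j)$ over all edges $i<j$. For a positive function $\gamma$ on the letters, put
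$$Z_\gamma(x)=\sum_tW(x,t)\prod_{i:\ t_i<t_j\text{ for all }j>i}\gamma(x_i).$$
Then $Z_1(x)=m!\,\mathrm p(x;\mu,\pi)$ for $x\in\mathscr P_m$. We extend $Z_\gamma$ linearly to combinations of words.

A word $H$ is a *block* of $\mu$ if it occurs in $\mu$ in consecutive positions. For $z$ outside $H$, the numbers $q(z,h)$ and $q(h,z)$ then do not depend on $h\in H$. They are written $q(z,H)$ and $q(H,z)$, and we put $\gamma_H=q(\cdot,H)$.

## B. Building a combination that controls the presentation order

**Proposition 1.** *Fix $\pi\in(\frac12,1)$, a positive $v\ne\pi$ and an integer $d\ge0$. For $1\le j\le d$, fix an integer $\ell_j\ge1$, a value $\varepsilon_j\in\{\pi,r\}$ and, if $\ell_j>1$, a number $\kappa_j>0$. Let*
$$n=3d+2+\sum_{\ell_j>1}\ell_j,$$
*and let $H$ be a word of length $9n+4$. There is a linear combination $\Lambda(C_0,\dots,C_d)$ of expressions $u_0C_0u_1\cdots C_du_{d+1}$, where $u_0\cdots u_{d+1}$ is a rearrangement of $H$, with the following property.*

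*Let $H$ be a block of $\mu$, and let $\gamma=v$ on $H$. Let $C_0,\dots,C_d$ be words on disjoint sets of objects outside $H$. Assume that $C_j$ has length $\ell_j$ for $j\ge1$, and that $\prod_{z\in C_j}q(z,H)=\kappa_j$ when $\ell_j>1$. Then*
$$
\begin{aligned}
Z_\gamma(\Lambda(C_0,\dots,C_d))={}&Z_{\gamma_H}(C_0)\prod_{z\in C_0}q(H,z)\prod_{1\le i<j\le d}\ \prod_{z\in C_i,\,z'\in C_j}q(z,z')\\
&\times\sum_{t^1,\dots,t^d}\omega(t^1,\dots,t^d)\prod_{j=1}^dW(C_j,t^j),
\end{aligned}\tag{B.1}
$$
*where $t^j$ runs over the schedules of $C_j$. The function $\omega$ depends on $\mu,\gamma,C_0,\dots,C_d$ only through the sequence of values $q(H,z)$ along $C_1\cdots C_d$. It is positive everywhere if, for each $j\ge1$, the first letter $z$ of $C_j$ has $q(H,z)=\varepsilon_j$. Otherwise it is zero.*

*Proof.* Call the $C_j$ *cells*. The letters of $H$ occupy three kinds of places: $n$ *helpers* $h_1,\dots,h_n$, a *counter* of $L=4n+3$ consecutive places, and $4n+1$ *marks* $g_j$. The helpers $s_j=h_{j+1}$, $0\le j\le d$, are *separators*, and the other helpers are *readers*. Start from
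$$C_0\,s_0\,C_1\,s_1\cdots C_d\,s_d\ \ [\text{counter}]\ \ g_{4n+1}\cdots g_2\,g_1 .$$
A *layout* puts each reader immediately in front of or immediately behind some cell. Readers sharing a location are listed by increasing index.

Fix a layout, and distribute the letters of $H$ in their order as follows. The first $2n$ go to the even marks in a fixed way, the next $L$ to the counter, and the next one to $g_1$. The rest are cut into $n$ consecutive triples, one for each *group* $\{h_i,g_{4i-1},g_{4i+1}\}$.

Three independent choices remain: the order within the counter, the order within each group, and the assignment of triples to groups. They affect only the weights of edges within the counter, within a group, and between groups, respectively. We take linear combinations over these choices in Steps 1 to 3, and over layouts in Step 4.

*Step 1: ordering the marks.* Collect into one class the schedules that agree outside the counter. In a class, the counter has a fixed set of times $c_1<\dots<c_L$. Let $X_s$ be $\pi$ or $r$ according as the leftmost mark present at time $c_s$ is odd or even, and let $X_s=v$ if no mark is present.

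Only two factors vary within a class. One is the weight of the edges inside the counter. The other has a factor $X_s$ whenever the counter letter presented at $c_s$ lies to the right of all earlier counter letters. So, if the counter holds the word $\sigma$, the sum over the class is $X_1F_\sigma(X_2,\dots,X_L)$ times the weight of everything else, with $F_\sigma$ as in Lemma 2.

By that lemma, a combination of the $\sigma$ replaces $F_\sigma$ by
$$(1+X_2)\,\frac{X_3-v}{\pi-v}\prod_{j=1}^{4n}\varphi_j(X_{j+3}),\tag{B.2}$$
where $\varphi_j(X)$ is $(X-r)/(\pi-r)$ for odd $j$ and $(\pi-X)/(\pi-r)$ for even $j$.

Suppose (B.2) is nonzero. Then some mark is present at $c_3$, and the leftmost mark at $c_{j+3}$ has an index $i_j\equiv j\pmod 2$. These indices are nondecreasing, hence strictly increasing. Since $i_{4n}\le4n$, we get $i_j=j$. Consequently (B.2) equals $1+X_2$ when
$$t(g_1)<c_3<c_4<t(g_2)<c_5<t(g_3)<\dots<c_L<t(g_{4n+1}),\tag{B.3}$$
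and is zero otherwise. From now on, a schedule means a class satisfying (B.3).

*Step 2: ordering the helpers.* By (B.3), two marks are joined only if they are adjacent, so no two odd marks are joined. A helper $h$ is joined to $g_j$, $j\ge2$, exactly when $t(h)<t(g_j)$. Indeed, a counter letter earlier than $g_j$ lies between them and excludes a stopping edge.

The edges within the $i$th group therefore have weight
$$u^{\mathbf 1\{t(h_i)<t(g_{4i-1})\}}\ (u')^{\mathbf 1\{t(h_i)<t(g_{4i+1})\}}.$$
The orders of the triple give all four values $(u,u')\in\{\pi,r\}^2$. As $\pi\ne r$, their combinations give every function of the two indicators. Choose the indicator of
$$t(g_{4i-1})<t(h_i)<t(g_{4i+1})\quad\text{if }i<n,\qquad t(g_{4n+1})<t(h_n)\quad\text{if }i=n.$$
In the remaining schedules the helpers are presented in the order $h_1,\dots,h_n$, and $h_n$ is the last letter of $H$ to be presented.

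*Step 3: edges between groups.* The edges between helpers and marks belonging to groups are now fixed, and so are the passing edges between helpers. A separator has no helper to its right when it is presented. A reader behind $C_j$ stops at $s_j$.

A reader $h$ in front of $C_j$ stops at the leftmost letter of $C_j$ already present, if there is one. Otherwise it stops at a helper determined by the layout. These last edges are the only edges between groups whose presence depends on the schedule. They form a forest, because each helper has at most one of them going to the right.

Every orientation of a forest extends to a linear order. The assignment of triples can therefore give these edges any weights in $\{\pi,r\}$. Divide by the weight of the fixed edges between groups, and interpolate affinely in each variable weight. This gives weight $1$ to the fixed edges and any prescribed real weight $\xi_h$ to the variable edge of $h$.

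*Step 4: choosing the layouts.* Let $S$ be the set of cell letters present when a reader $h$ is presented. For $-1\le j\le d$, put
$$\beta_j(S)=\prod_{i\le j}\ \prod_{z\in C_i\cap S}q(z,H)\ \prod_{i>j}\ \prod_{z\in C_i\setminus S}q(H,z).$$
Attribute to $h$ its passing edges with cell letters and its own stopping edge. Their total weight is

- $\beta_j(S)$ if $h$ is behind $C_j$;
- $\beta_{j-1}(S)\,q(H,z)$ if $h$ is in front of $C_j$ and $z$ is the leftmost letter of $C_j\cap S$;
- $\beta_{j-1}(S)\,\xi_h$ if $h$ is in front of $C_j$ and $C_j\cap S=\emptyset$.

Identify schedules of different layouts through the names of the places. The product of all unattributed factors is positive and independent of the layout. To see this, note that all separators are present before any reader. Thus readers carry no factor $\gamma$, do not affect which letters carry one, and have only passing edges with the counter and marks. Moreover, a letter other than a reader can stop at a reader only if it lies in a cell and the reader is behind that cell. That edge has the same weight as the edge to the separator which it replaces.

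We may therefore combine locations and values $\xi_h$ independently for each reader. This gives a reader the weight $\beta_{j-1}(S)f(S)$ for any of the following functions $f$.

(a) The indicator that $C_j\cap S=\emptyset$. Put the reader in front of $C_j$, and subtract the choice $\xi_h=0$ from $\xi_h=1$.

(b) For $\ell_j>1$ and any integer $a$, the function $(\pi r)^{-a}-(\pi r)^{-|C_j\setminus S|}$. Combine the locations behind $C_{j-1}$ and behind $C_j$, using
$$\beta_j(S)/\beta_{j-1}(S)=\kappa_j(\pi r)^{-|C_j\setminus S|}.$$

(c) For $j\ge1$, the indicator that $C_j\cap S$ is nonempty and its leftmost letter $z$ has $q(H,z)=\varepsilon_j$. Put the reader in front of $C_j$ with $\xi_h=1-\varepsilon_j$, subtract $1-\varepsilon_j$ times the location behind $C_{j-1}$, and divide by $2\varepsilon_j-1$.

Assign the readers in increasing order of index. For $j=1,\dots,d$ in turn, use (a), then (b) with $a=\ell_j,\dots,1$ if $\ell_j>1$, then (c). Finally use (a) for $C_0$. This uses all $n-d-1$ readers and defines $\Lambda$. No coefficient depends on $\mu$ or on the contents of the cells.

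*Step 5: evaluation.* Consider a schedule of nonzero weight. The number of absent letters of $C_j$ never increases. By downward induction on $a$, it is less than $a$ at the reader of type (b) with parameter $a$. Hence all factors (b) are positive, and $C_j$ is complete at its reader of type (c). When $\ell_j=1$, completeness follows from (c) itself. In both cases, (c) tests the first letter of $C_j$.

The readers of type (a) now show that $C_1,\dots,C_d$ are presented one after another, and that $C_0$ comes after everything else. Conversely, if the first letters pass their tests, every $(t^1,\dots,t^d)$ occurs: present each cell just after its first reader.

All pairs of letters from different cells among $C_1,\dots,C_d$ are joined. The schedule of $C_0$ is arbitrary, and $C_0$ has no edge to another cell. Its internal and stopping edges sum to $Z_{\gamma_H}(C_0)$. Its passing edges with $h_n$, the only letter to its left, give $\prod_{z\in C_0}q(H,z)$. The factors that remain, apart from the $W(C_j,t^j)$, are positive and depend only on the schedule outside $C_0$ and the values $q(H,z)$ along $C_1\cdots C_d$. Summing them for fixed $(t^1,\dots,t^d)$ defines $\omega$ and proves (B.1). □

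## C. Statements and proofs of the identifiability properties

**Proposition 2.** *(Linear independence.) Let $N\ge2$ and $m\ge10^5N(\log_2N)^2$. Any family of at most $N$ ISR distributions with distinct parameters in $\mathscr P_m\times(\frac12,1]$ is linearly independent.*

*Proof.* Suppose that
$$\sum_ic_i\,\mathrm p(\cdot;\mu_i,\pi_i)=0\tag{C.1}$$
is a nonempty relation with at most $N$ terms and all $c_i\ne0$. Distributions with $\pi_i=1$ are distinct point masses, so some value $\pi<1$ occurs. Let $I=\{i:\pi_i=\pi\}$.

*Choice of a target.* The $\mu_i$, $i\in I$, are distinct. While at least two remain, choose a pair of objects on whose order they disagree and keep a smaller of the two classes. After at most $\log_2N$ steps one index remains, say $0$. The objects used form a set $R$ with $d=|R|\le2\log_2N$, and
$$\mu_i|_R\ne\mu_0|_R\qquad(i\in I\setminus\{0\}).\tag{C.2}$$
Relabel the objects so that $\mu_0=(1,\dots,m)$. Put $\eta=27d+22\le76\log_2N$, so that $m\ge17N\eta^2$.

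*Choice of a block.* The lower half of $\{1,\dots,m\}$ contains $T\ge m/(2\eta)-1-d\ge8N\eta$ disjoint intervals of length $\eta$ avoiding $R$.

For $i\in I\setminus\{0\}$, a *break* of $\mu_i$ is a pair $(a,a')$ such that $a'$ immediately follows $a$ in $\mu_i$ and $a'\ne a+1$. Let $b_i\ge1$ be the number of breaks. An interval, listed increasingly, is a block of $\mu_i$ unless it contains the first letter of a break or the last letter of $\mu_i$. So at most $2b_i$ of the $T$ intervals fail to be blocks of $\mu_i$. By averaging, one of them, $H$, satisfies
$$\sum_{i\in B}\frac1{b_i}\le\frac{2N}T\le\frac1{4\eta},\qquad B=\{i\in I:\ H\text{ is not a block of }\mu_i\}.\tag{C.3}$$

*Choice of disjoint pairs.* The *support* of a break is $\{a,a'\}$ if $a'<a$, and $\{a,a+1,a'\}$ otherwise. An object lies in the supports of at most three breaks of a given $\mu_i$. List $B$ by increasing $b_i$. By (C.3), its $j$th member has
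$$b_i\ge4\eta j>3\big(\eta+d+3(j-1)\big).$$
We can thus choose greedily one break $(a_i,a_i')$ for each $i\in B$, with disjoint supports avoiding $H\cup R$.

For each $i\notin I$, choose $a_i'$ immediately following $a_i$ in $\mu_i$, with support $\{a_i,a_i'\}$ avoiding everything already chosen. This is possible since $m-1>2(\eta+d+3N)$.

Number the indices in $B$ or outside $I$ as $1,\dots,J$. Since $\lfloor m/152\rfloor\ge4N+d$, the upper half of $\{1,\dots,m\}$ contains intervals $U_1<\dots<U_J$ of length $76$ avoiding $R$ and all supports. For $1\le i\le J$, put
$$E_i=(1-\pi_i)\,e_ia_ia_i'-\pi_i\,e_ia_i'a_i .$$
Here $e_i$ is the letter $a_i+1$ if $\pi_i=\pi$, $a_i<a_i'$, and $a_i,a_i'$ lie on the same side of $U_i$. Otherwise $e_i$ is the empty word. By Lemma 1, component $i$ vanishes on $E_i$, whatever words surround it.

*The target does not vanish.* In this part all weights refer to $(\mu_0,\pi)$. Proposition 1 with a single cell besides $C_0$, of length $2$ or $3$, needs a block of length $67$ or $76$. Let $H_i$ be an interval in $U_i$ of the length needed for $E_i$, and put $H_0=H$.

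Let $\Lambda_i$ be the combination given by Proposition 1 for $H_i$, with $v=r$, $\varepsilon_1=q(H_i,a_i')$, and $\kappa_1$ the product of $q(z,H_i)$ over the letters of $E_i$. Let $G_J$ be any ordering of the objects outside $R$, the $H_i$ $(0\le i\le J)$ and the $E_i$. Define by multilinearity
$$G_{i-1}=\Lambda_i(G_i,E_i),\qquad i=J,\dots,1.$$

We claim that $Z_{\gamma_{H_i}}(G_i)\ne0$ for all $i$. For $i=J$ it is positive. Since $\gamma_{H_{i-1}}=r$ on $H_i$, formula (B.1) applies to $G_{i-1}$. It suffices to check that its last sum, evaluated on $E_i$, is nonzero. There are three cases.

- If $a_i,a_i'$ lie on opposite sides of $H_i$, only the word $a_i'a_i$ contributes. The sum is negative.
- If they lie on the same side and $e_i$ is empty, both words have the same $\omega>0$. Each schedule contributes $\omega$ times
$$(1-\pi_i)q(a_i,a_i')-\pi_iq(a_i',a_i)=q(a_i,a_i')-\pi_i .$$
This is nonzero, since otherwise $\pi_i=\pi$ and $a_i<a_i'$, and $e_i$ would not be empty.
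- If $a_i<e_i<a_i'$, both words again have the same $\omega>0$. Let $\chi$ be the indicator that the first and third positions are joined. A schedule contributes $\omega\,\pi r\,(r\pi^\chi-\pi r^\chi)$. This is zero if $\chi=1$ and negative if $\chi=0$. The latter case occurs when the first position is presented last.

The claim follows by downward induction. In particular, $Z_{\gamma_H}(G_0)\ne0$.

*Conclusion.* Let $R^-$ and $R^+$ be the parts of $R$ before and after $H$ in $\mu_0$. Let $\mathscr Z$ be the set of orderings of $R$ that list $R^-$ first. Apply Proposition 1 to $H$ with $v=1$ and $d$ cells of length one, taking $\varepsilon_j=r$ for $j\le|R^-|$ and $\varepsilon_j=\pi$ afterwards. For $z\in\mathscr Z$, evaluate (C.1) on $\Lambda(G_0,z_1,\dots,z_d)$, which is a combination of full orderings.

Components $1,\dots,J$ vanish, since each $E_i$ has been kept contiguous. Every other component has $\pi_i=\pi$ and has $H$ as a block. By (B.1), it vanishes unless $\mu_i$ puts $R^-$ before $H$ and $R^+$ after it. The components that remain have $\mu_i|_R\in\mathscr Z$ and share the same $\omega>0$. Summing over them,
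$$\sum_ic_i\alpha_i\,(r/\pi)^{K(z,\mu_i|_R)}=0\qquad(z\in\mathscr Z),$$
where $K$ is the Kendall distance, the $\alpha_i$ do not depend on $z$, and $\alpha_0\ne0$.

The matrix $\big((r/\pi)^{K(z,z')}\big)_{z,z'\in\mathscr Z}$ is positive definite. Indeed, it is a principal submatrix of a Kronecker power of $\left(\begin{smallmatrix}1&r/\pi\\ r/\pi&1\end{smallmatrix}\right)$, with one factor for each pair in $R$. By (C.2) we obtain $c_0\alpha_0=0$, a contradiction. □

**Corollary 1.** *(Identifiability.) If $m\ge2\cdot10^5k(\log_22k)^2$, every $k$-mixture is identifiable.*

*Proof.* Apply Proposition 2 with $N=2k$ to the difference of two mixtures. □

For the generic results, regard $P_\mu(\pi)=(\mathrm p(x;\mu,\pi))_x$ as a polynomial curve in $\mathbb R^{m!}$, defined for all real $\pi$. Let $V_\mu$ be its linear span.

**Proposition 3.** *(A criterion.) Given $(\mu_1,\dots,\mu_k)$, put $V_J=\sum_{i\in J}V_{\mu_i}$.*

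*(i) If $\dim V_J>2|J|$ for every nonempty $J\subseteq\{1,\dots,k\}$, the list is generically identifiable.*

*(ii) If $\dim V_J<2|J|$ for some $J$, almost no mixture with these reference ranks is identifiable.*

*Proof.* (i) Write $P_i=P_{\mu_i}(\pi_i)$, with primes for derivatives. We first show that, for $(\pi_i)$ outside a proper algebraic set,
$$P_1,P_1',\dots,P_k,P_k',P_j''\quad\text{are independent for each }j.\tag{C.4}$$

Rado's theorem [11] states that finitely many subsets of a vector space have independent representatives if the union of any $s$ of them spans dimension at least $s$. Apply it to three copies of the $j$th curve and two copies of each other curve.

If $e$ points of a polynomial curve $P$ are independent modulo a subspace, then so are $P,P',\dots,P^{(e-1)}$ at some real argument. Indeed, the quotient curve has $e$ independent coordinate polynomials, and their Wronskian is nonzero. Replacing the representatives in this way, one curve at a time, shows that some minor expressing the independence in (C.4) is a nonzero polynomial. This proves the assertion.

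Suppose the list is not generically identifiable. Take the diffeomorphism of Lemma 5, restricted to an open box where (C.4) holds. Along a path on which $\tilde\pi$ is constant, the space (D.3) is constant. It then contains the derivative $\dot\pi_jP_j''$ of $P_j'$, so (C.4) gives $\dot\pi_j=0$. Thus $\ker d\tilde\pi\subseteq\ker d\pi$. Both kernels have dimension $k$, so they are equal and $\tilde\pi$ is a function of $\pi$ alone.

Differentiating (D.2) in $w$ now shows that the $P_i$ and the $Q_j$ span the same space $\mathcal L$. Fix $j$ and write $Q_j=\sum_ia_i(\pi)P_i$. Differentiation in $\pi_i$ gives
$$a_iP_i'\equiv\frac{\partial\tilde\pi_j}{\partial\pi_i}\,Q_j'\pmod{\mathcal L}.$$
The $P_i'$ are independent modulo $\mathcal L$, so at most one $a_i$ is nonzero. Since $Q_j$ and the $P_i$ are probability vectors, $Q_j=P_i$ for some $i$. A single ISR distribution with $\pi>\frac12$ determines its parameters [2, Proposition 7], so the two mixtures have the same components. Their weights agree by independence of the $P_i$. This contradicts Lemma 5.

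(ii) The polynomial map $(w_i,\pi_i)_{i\in J}\mapsto\sum_{i\in J}w_iP_i$ has rank less than $2|J|$. Outside a proper algebraic set of $(\pi_i)$, its rank is locally constant, so its fibres are locally manifolds of positive dimension. Total weight is constant on a fibre. Nearby points of the fibre therefore give different mixtures with the same distribution. □

**Proposition 4.** *(Exact threshold.) If $2k\le D+1$, every list of $k$ reference ranks is generically identifiable. Moreover, two mixtures of at most $k$ components with all reference ranks in $\{\mu,\bar\mu\}$ have the same distribution only if they coincide. If $2k>D+1$, almost no $k$-mixture with reference ranks $(\mu,\dots,\mu)$ is identifiable.*

*Proof.* By Lemma 3, $\dim V_\mu=D+1$, so the last assertion follows from Proposition 3(ii). The same lemma shows that any $D+1$ vectors $P_\mu(\pi)$ with distinct real arguments are independent. Since $P_{\bar\mu}(\pi)=P_\mu(1-\pi)$, the second assertion follows.

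For the first assertion, Proposition 3(i) applies unless $2k=D+1$ and all $V_{\mu_i}$ equal one space $V_\mu$. In that case $\mu_i\in\{\mu,\bar\mu\}$ by Lemma 4. By Hermite interpolation, the vectors $P_i,P_i'$ form a basis of $V_\mu$ for generic $(\pi_i)$.

If generic identifiability failed, Lemma 5 would give $P_{\nu_j}(\tilde\pi_j)\in V_\mu$ for $\tilde\pi_j$ in an open interval. Then $V_{\nu_j}\subseteq V_\mu$, so $\nu_j\in\{\mu,\bar\mu\}$ for all $j$. This contradicts the second assertion. □

**Corollary 2.** *(Distinct reference ranks.) If $k<m!/2$ and no two $\mu_i$ are equal or opposite, the list is generically identifiable. No list with $k>m!/2$ is generically identifiable.*

*Proof.* Taking $\pi=1,0,\frac12$ shows that $V_J$ contains the point masses at $\mu_i$ and $\bar\mu_i$ for $i\in J$, and the uniform distribution [2, Proposition 3]. These $2|J|+1$ vectors are independent since $2|J|<m!$, so Proposition 3(i) applies. If $2k>m!$, apply Proposition 3(ii) to $J=\{1,\dots,k\}$. □

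## D. Lemmas

**Lemma 1.** *If $a'$ immediately follows $a$ in $\mu$, then for every ordering $uaa'u'$,*
$$(1-\pi)\,\mathrm p(uaa'u';\mu,\pi)=\pi\,\mathrm p(ua'au';\mu,\pi).$$

*Proof.* The two positions are joined in every schedule. Exchanging their letters changes the weight of that edge from $\pi$ to $1-\pi$ and changes no other weight. □

**Lemma 2.** *Fix $\pi\in(\frac12,1)$ and $L\ge2$ objects. For a schedule $t$, let $e_s(t)$ be the indicator that the position presented at time $s$ lies to the right of all earlier ones. As $\sigma$ runs over the orderings of the objects, the span of*
$$F_\sigma(X_2,\dots,X_L)=\sum_tW(\sigma,t)\prod_{s=2}^LX_s^{e_s(t)}$$
*contains $(1+X_2)f(X_3,\dots,X_L)$ for every multiaffine polynomial $f$.*

*Proof.* We use induction on $L$. For $L=2$, $F_\sigma=q(\sigma_1,\sigma_2)(1+X_2)$.

Put in front of $\sigma$ an object that precedes all its letters in $\mu$ (write $u=\pi$) or follows them all (write $u=r$). Distinguishing the time of the new object shows that $F=F_\sigma$ becomes
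$$u^LX_2F(X_3,\dots,X_{L+1})+\sum_{s=2}^{L+1}u^{L+2-s}F(X_2,\dots,\widehat{X_s},\dots,X_{L+1}),\tag{D.1}$$
where the hat denotes omission. Put $n=L-2$ and $Y_i=X_{i+2}$. This linear operation sends $(1+X_2)f$ to $u(1+X_2)B_{n,u}f$, where
$$B_{n,u}f=u^{n+1}(1+Y_1)f(Y_2,\dots,Y_{n+1})+\sum_{i=1}^{n+1}u^{n+1-i}f(Y_1,\dots,\widehat{Y_i},\dots,Y_{n+1}).$$
By a dimension count, it suffices to show that $B_{n,\pi}f+B_{n,r}g=0$ implies $f=g=0$ for multiaffine $f,g$ in $n$ variables. We prove this by induction on $n$.

If $f$ and $g$ are constants, the equation reads
$$\pi^{n+1}f+r^{n+1}g=0,\qquad f\sum_{i=0}^{n+1}\pi^i+g\sum_{i=0}^{n+1}r^i=0 .$$
This system is nonsingular because $u\mapsto\sum_{i=0}^{n+1}u^{-i}$ is strictly decreasing for $u>0$.

Otherwise, let $j\ge1$ be the largest index of a variable on which $f$ or $g$ depends. Let $f_1,g_1$ be the coefficients of that variable. They involve only the first $j-1$ variables and are not both zero. The coefficient of $Y_{j+1}$ in the equation is
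$$\pi^{n+1-j}B_{j-1,\pi}f_1+r^{n+1-j}B_{j-1,r}g_1=0,$$
which contradicts the induction hypothesis. □

**Lemma 3.** *Call $x\in\mathscr P_m$ nested if the letters of each suffix of $x$ form a set of objects consecutive in $\mu$. The polynomials $\pi\mapsto\mathrm p(x;\mu,\pi)$, with $x$ nested, span all polynomials of degree at most $D$. Consequently $\dim V_\mu=D+1$, and a vector of $V_\mu$ that vanishes at all nested $x$ is zero.*

*Proof.* Every $\mathrm p(x;\mu,\cdot)$ has degree at most $D$, so the consequences follow from the first assertion. That assertion is clear for $m=2$. Let $m\ge3$. Setting all $X_s=1$ in (D.1) shows that an extreme first letter multiplies $Z_1$ by $A(\pi)$ or $A(1-\pi)$, where
$$A(u)=u+u^2+\dots+u^{m-2}+2u^{m-1}.$$

These two polynomials are coprime. To see this, put $e=m-2$ and note that $(1-u)A(u)=u\big(1-u^e(2u-1)\big)$. A common complex root $u$ is neither $0$ nor $1$, because $A(1)=m$. Hence $\theta=2u-1$ satisfies
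$$\theta(1+\theta)^e=2^e=-\theta(1-\theta)^e .$$
Taking moduli shows that $\theta$ is purely imaginary and that $y=-\theta^2$ is the unique positive solution of $y(1+y)^e=4^e$. This solution lies strictly between $1$ and $3$. Every algebraic conjugate of $u$ is also a common root and gives the same $y$, so $y$ is rational. As a root of a monic integer polynomial, it must be $2$. But $2\cdot3^e\ne4^e$.

Let $D'=(m-1)(m-2)/2\ge m-2$. By induction, the span contains $A(\pi)f+A(1-\pi)g$ for all $f,g$ of degree at most $D'$. By coprimality, this linear map of $(f,g)$ has a kernel of dimension $D'-m+2$. Its image therefore has dimension $D'+m=D+1$. □

**Lemma 4.** *If $V_\nu\subseteq V_\mu$, then $\nu\in\{\mu,\bar\mu\}$.*

*Proof.* The point masses $P_\nu(1)$ and $P_\nu(0)$ lie in $V_\mu$, so $\nu$ and $\bar\nu$ are both nested by Lemma 3. Each proper prefix of $\nu$ and its complement are then intervals of $\mu$. Thus these prefixes are all initial segments of $\mu$, or all terminal segments, according to the first letter of $\nu$. □

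**Lemma 5.** *Suppose that $(\mu_1,\dots,\mu_k)$ is not generically identifiable, and that the $2k$ vectors $P_i,P_i'$ are independent for some $(\pi_i)$. Then there are ranks $\nu_1,\dots,\nu_k$ and a $C^1$ diffeomorphism $(w,\pi)\mapsto(\tilde w,\tilde\pi)$ between nonempty open subsets of $(0,\infty)^k\times(\frac12,1)^k$ such that, with $Q_j=P_{\nu_j}(\tilde\pi_j)$,*
$$\sum_iw_iP_i=\sum_j\tilde w_jQ_j,\tag{D.2}$$
$$\operatorname{span}(P_i,P_i':i\le k)=\operatorname{span}(Q_j,Q_j':j\le k),\tag{D.3}$$
*and the two weighted sets of components differ at every point.*

*Proof.* Drop the normalization of the weights, which is harmless since equal sums have equal total weight. The non-identifiable parameters form a semialgebraic set of positive measure, which therefore has interior.

A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset [5, Chapters 6 and 7]. On some nonempty open set, we can thus choose a competing mixture with a fixed number $l\le k$ of components, fixed reference ranks and $C^1$ parameters.

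Shrink this set so that the $P_i,P_i'$ are independent. The left side of (D.2) then has a differential of rank $2k$. Hence $l=k$, and the selection is a local diffeomorphism. The images of the differentials of the two sides coincide, which is (D.3). □
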